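\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}

\title{The Square-Root Ceiling Beyond Layer Relaxations:\\
An Exact Law for Local Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A local certificate bounds the energy of a Lennard--Jones cluster with a
given layer profile by writing it as a constant plus nonnegative terms. At
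level $k$ and rank $m$, a term depends arbitrarily on one whole layer or on
$k$ atoms from every layer. It depends on the remaining atoms multilinearly,
through a common space of one-atom functions of transverse dimension $m$.
The Kuznetsov--Sahinidis diameter bound has $k=m=1$, and the class also
contains Sherali--Adams-type relaxations and the moment hierarchy for sums of
rational functions. Let $\rho(N)$ be the largest layer span that such
certificates cannot exclude against the reference $-uN$, when each profile
may first be split into $s$ boxes of atom positions. We prove that
\[
N-\rho(N)=(1+o(1))\sqrt{3k\,(u-\tau)\,N}
\]
whenever $m$ is fixed, $k=o(N)$, $\log s=o(\sqrt{kN})$, and $u$ stays in a
compact subset of $(\tau,\infty)$. Here $\tau\in[1.03,2.04]$ is the supremum
of the binding energy per atom over chains with one atom in each layer. Thus
the square-root ceiling found by Lecomte for separable bilinear layer
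relaxations holds throughout a hierarchy, and is attained at every level with
an exact constant. Polynomial cuts of fixed degree do not change that
constant. At fixed rank, a deficit linear in $N$ requires level $\Omega(N)$
or $e^{\Omega(N)}$ boxes. For arbitrary rank, without branching, the deficit
is at most $3\sqrt{kmuN}$ when $u\ge1$ and $N\ge300kmu$. A single classical
cut of infinite rank breaks the ceiling.
\end{abstract}

\noindent\textbf{MSC 2020:} 90C26 (primary); 90C22, 52A35, 82B05 (secondary).\\
\textbf{Keywords:} Lennard--Jones clusters; diameter bounds; relaxation
hierarchies; branch-and-bound; Tverberg's theorem.

\section{Introduction}\label{sec:intro}

Deterministic solvers for the Lennard--Jones problem need a bound on the
diameter of an optimal cluster. The standard way to obtain one is to slice
the cluster into unit layers and to prove, for each list of layer
populations, that a long cluster has more energy than a known reference
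$-uN$. If $\rho(N)$ is the largest number of layers that survives this test,
the \emph{deficit} $N-\rho(N)$ measures the gain over the trivial bound.

Kuznetsov and Sahinidis \cite{ks} introduced the method. Lecomte
\cite{lecomteB} showed that their deficit is $\Theta(\sqrt N)$ and improved
its constant using certified small clusters, and Li \cite{li} sharpened the
resulting tables using the seven-atom minimum. In \cite{lecomte}, Lecomte
proved that the square root is forced by the form of the relaxation. If each
layer is charged a function $g$ of its population and each pair of layers a
nonpositive bilinear term, then every valid choice with $g(1)>-\frac12$ has
deficit $O(\sqrt N)$ against a bounded reference. That bound is one-sided.
The same paper constructs a relaxation with much smaller $g(1)$ and a linear
deficit, but it involves the unknown bulk energy and is not implementable.
One might therefore hope to escape by giving up the bilinear form: by keeping
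track of positions, treating larger groups of atoms exactly, adding
semidefinite cuts, or branching.

This paper determines what these four measures achieve when used together,
in the precise sense of Section~\ref{sec:class}. If a single inequality may
examine a whole layer, or $k$ atoms of every layer, the best possible deficit
is asymptotically $\sqrt{3k(u-\tau)N}$ throughout the range $k=o(N)$. Here
$\tau$ is a one-dimensional ground-state constant, and $u$ is bounded and
bounded away from $\tau$ from above. The constant is unchanged if we add all
valid polynomial inequalities of a fixed degree in the coordinates, and split
every profile into $\exp(o(\sqrt{kN}))$ boxes. No hypothesis on a singleton
cost appears. As a consequence, the linear-deficit relaxation of
\cite{lecomte} has no proof of validity of fixed rank, sublinear level and
subexponential branching.

The obstruction is a profile with three adjacent layers of $p$ atoms each. An
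inequality that sees only $k$ atoms from each of them cannot refute the false
claim that all $3p$ atoms sit on $k$ unit triangles. Under that claim each
pair from different layers is bonded with probability $1/k$, for a total
energy $-3p^2/k$. Locally consistent distributions of this kind are the usual
tool for lower bounds against hierarchies such as that of \cite{sa}; see
\cite{potechin} for symmetric problems. To make the claim invisible to global
cuts we use Tverberg's theorem \cite{tverberg}, which yields measures with
disjoint supports and equal moments. It was used in the same way for quantum
codes in \cite{klv}. The exact constant needs a version in which each measure
is nearly a point mass, and we prove one. The matching certificate combines
subset averaging, as in \cite{ks}, with superstability \cite{ruelle} and a
geometric inequality of Motzkin--Straus type \cite{ms}.

The scope has two limits. Our class is defined by how a bound is proved,
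whereas the class of \cite{lecomte} is defined by the form of the bound. Ours
contains the layer bounds of \cite{ks,lecomteB,li}, but not every valid
bilinear relaxation has bounded level. Also, the results concern these
certificates and not the true diameter. Section~\ref{sec:break} shows that
the restrictions on rank and on branching are both necessary.

\section{The class}\label{sec:class}

Let $V(r)=r^{-12}-2r^{-6}$ and $W=\max(-V,0)$. For points $x_i\in\R^3$ write
$r_{ij}=|x_i-x_j|$, $V_{ij}=V(r_{ij})$, $W_{ij}=W(r_{ij})$ and
$E=\sum_{i<j}V_{ij}$. The energy of a subset $S$ of the atoms is $E(S)$. The
layer $L_l$ consists of the points with first coordinate in $[l-1,l)$.

\begin{definition}[Profiles and boxes]
A \emph{profile} is a tuple $n=(n_1,\dots,n_D)$ of positive integers with sum
$N$. Its \emph{span} is $D$ and its \emph{surplus} is $\Delta=N-D$. Split the
labels $1,\dots,N$ into consecutive blocks $I_l$ of sizes $n_l$. The set
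$\Omega_n$ consists of the tuples of distinct points that satisfy
$x_i\in L_l$ for $i\in I_l$ and have a diameter parallel to the first axis. A
\emph{box} is a set $\Omega_n\cap(A_1\times\dots\times A_N)$ with arbitrary
$A_i\subset\R^3$.
\end{definition}

Apart from the labels, this is the oriented Lennard--Jones system of
\cite{lecomte}.

\begin{definition}[Local certificate]\label{def:cert}
A \emph{feature space} is a vector space $\F$ of real functions on $\R^3$
that contains the constants. Its \emph{rank} is the largest dimension of its
restriction to a plane orthogonal to the first axis. For a set $S$ of labels,
an \emph{$S$-term} is a finite sum of products
\[
h\bigl((x_i)_{i\in S}\bigr)\prod_{i\notin S}\phi_i(x_i),
\qquad h\text{ arbitrary},\quad\phi_i\in\F .
\]
The set $S$ is \emph{admissible at level $k\ge1$} if it lies in one block
$I_l$, or if $|S\cap I_l|\le k$ for every $l$. A \emph{$(k,m)$-certificate}
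of a number $b$ on a box $A$ consists of a feature space of rank at most $m$
and an identity
\begin{equation}\label{eq:cert}
E=b+\sum_{S\text{ admissible}}f_S\qquad\text{on }A,
\end{equation}
in which each $f_S$ is an $S$-term that is nonnegative on $A$.
\end{definition}

No regularity is required, and the nonnegativity of a term is granted for
free. Every pair of atoms is admissible at level $1$. The polynomials of
degree at most $d$ form a feature space of rank $\binom{d+2}2$.

\begin{definition}[Exclusion]
Fix a reference $-uN$, where $u$ may depend on $N$. A profile is
\emph{$(k,m,s)$-excluded} if $\Omega_n$ is covered by at most $s$ boxes, each
carrying a $(k,m)$-certificate of some $b>-uN$. The feature space may change
from box to box. A span is excluded if all its profiles are. We write
$\rho_{k,m,s}(N)$ for the largest span $D\le N$ that is not excluded, or $0$
if there is none.
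\end{definition}

A minimizer occupies consecutive layers \cite{ks}. Hence, if the reference is
at least the minimal energy, $\rho_{k,m,s}(N)$ bounds the diameter of every
minimizer.

For atoms whose layer indices differ by $d\ge1$ we have $W\le\kappa(d)$,
where $\kappa(1)=1$ and $\kappa(d)=W(d-1)$ for $d\ge2$. Put
$q=\sum_d\kappa(d)=2.034\ldots$ and $q'=\sum_dd\,\kappa(d)<\infty$. The
\emph{chain constant} is
\begin{equation}\label{eq:tau}
\tau=\sup\bigl\{-E(z_1,\dots,z_\ell)/\ell:\ \ell\ge1,\ z_l\in L_l\bigr\}.
\end{equation}
Clearly $\tau\le q$, and straight unit chains give $\tau\ge q-1$.

\section{The ceiling}\label{sec:main}

\begin{theorem}[Exact law at fixed rank]\label{thm:main}
Let $m\ge1$, $0<\eps<1$ and $\tau<u_-\le u_+$. There is $\delta>0$ such that,
for all $N$, all $1\le k\le\delta N$, all $s\ge1$ and all $u\in[u_-,u_+]$,
\[
(1-\eps)\,\Delta_k\;\le\;N-\rho_{k,m,s}(N)\;\le\;
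\max\bigl\{(1+\eps)\,\Delta_k,\ \delta^{-1}\log s\bigr\},
\qquad \Delta_k:=\sqrt{3k(u-\tau)N}.
\]
\end{theorem}

\begin{corollary}[The price of a linear deficit]\label{cor:linear}
Fix $m$, $u_\pm$ as above and $c>0$. There is $c'>0$ such that, for
$u\in[u_-,u_+]$, the inequality $N-\rho_{k,m,s}(N)\ge cN$ forces $k\ge c'N$
or $s\ge e^{c'N}$.
\end{corollary}

The corollary is immediate from the upper bound with $\eps=\frac12$. When
there is no branching, the rank may grow with $N$.

\begin{theorem}[Explicit ceiling at every rank]\label{thm:explicit}
If $u\ge1$ and $N\ge300\,kmu$, then
\[
N-\rho_{k,m,1}(N)\le3\sqrt{kmuN}.
\]
For $N<300\,kmu$ the deficit is trivially at most $18\sqrt{kmuN}$.
\end{theorem}

\begin{remark}[The exact reference]\label{rem:exact}
For the ground-state reference, $u$ converges to the optimal stability
constant $C$, and $C>2.118>q\ge\tau$ \cite[proof of Proposition~6]{lecomte}.
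Both theorems therefore apply to it for large $N$.
\end{remark}

This section proves the upper bounds, and Section~\ref{sec:match} proves the
lower bound. We use Tverberg's theorem \cite{tverberg} combined with
Carath\'eodory's, in the following form.

\begin{itemize}
\item[(T)] Any family of at least $(d+1)M$ points of $\R^d$, repetitions
allowed, contains $M$ disjoint subfamilies of at most $d+1$ points whose
convex hulls have a common point.
\end{itemize}

\paragraph{The three-pile witnesses.}
Let $N\ge300$ and $1\le p\le N/12$, and put $D=N-3(p-1)\ge3N/4$ and
$c=\lceil D/2\rceil$. The \emph{three-pile profile} has population $p$ in
layers $c-1,c,c+1$ and population $1$ elsewhere. The label sets of these
three layers are the \emph{piles} $P_1,P_2,P_3$. For $0<\eta<\frac1{10}$ the
points
\[
\xi_1=\bigl(c-1-\tfrac\eta2,0,0\bigr),\quad
\xi_2=\bigl(c-\tfrac12,\tfrac{\sqrt3}2(1+\eta),0\bigr),\quad
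\xi_3=\bigl(c+\tfrac\eta2,0,0\bigr)
\]
lie in the three pile layers and form an equilateral triangle of side
$1+\eta$. Put $\omega=W(1+\eta)$, which tends to $1$ as $\eta\to0$. The set
of \emph{sites} is
\[
T=\bigl\{(0,3y,3z):\ y,z\in\{1,\dots,\lceil N/20\rceil\}\bigr\},
\qquad |T|\ge N^2/400 .
\]

A \emph{background} $Z$ consists of one point $z_l$ in each of the other
layers. We require that $z_1=(\frac12,0,0)$ and $z_D=(D-\frac12,0,0)$, and
that every $z_l$ has nonpositive third coordinate and lies in the closed ball
with diameter $z_1z_D$. A \emph{placement} assigns a site $v_i$ to each pile
atom, injectively on each pile, and puts $i\in P_a$ at $\xi_a+v_i$.

Each point $\xi_a+v$ lies within $2+3\sqrt2\,(N/20+1)\le(D-1)/2$ of the
centre of the ball. Hence a background and a placement together form a
configuration in $\Omega_n$. In it, a pile atom is at distance more than $1$
from every other atom, so all its interactions are negative. Two atoms on the
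same site have interaction $-\omega$.

Finally, let $\F$ have rank at most $m$. For each $a$, the functions
$v\mapsto\phi(\xi_a+v)$ with $\phi\in\F$ are spanned by the constant and at
most $m-1$ others. Listing these for $a=1,2,3$, and padding with zeros, gives
a map
\begin{equation}\label{eq:Phi}
\Phi:T\to\R^{3m-3}
\end{equation}
such that every $\phi(\xi_a+v)$ is an affine function of $\Phi(v)$.

\begin{lemma}[Fictitious bonds]\label{lem:pseudo}
Let a box $A=\Omega_n\cap\prod_iA_i$ of the three-pile profile carry a
level-$k$ certificate of $b$ with feature space $\F$. Suppose that $A$
contains the configuration given by a background $Z$ and some placement. Let
$G$ be a set of pile atoms, called mobile, and freeze the other pile atoms at
their sites in that placement. Let $M=3p$, and let $T_1,\dots,T_M\subset T$
be disjoint sets containing no frozen site. For $i\in G\cap P_a$ and
$1\le t\le M$, let $\mu_{i,t}$ be a probability measure on $T_t$ such that
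\begin{itemize}
\item[(i)] $\xi_a+v\in A_i$ for every $v\in\supp\mu_{i,t}$;
\item[(ii)] for each $\phi\in\F$, the mean
$\int\phi(\xi_a+v)\,d\mu_{i,t}(v)$ does not depend on $t$.
\end{itemize}
Then
\begin{equation}\label{eq:pseudo}
b\le E(Z)-\frac{\omega}{kM}\sum_{t=1}^M\ \sum_{\{i,j\}\in\mathcal C}\
\sum_{v\in T}\mu_{i,t}(v)\,\mu_{j,t}(v),
\end{equation}
where $\mathcal C$ is the set of pairs of mobile atoms from different piles.
\end{lemma}

\begin{proof}
\emph{Step 1: patterns.} A \emph{pattern} is a partition $\pi$ of $G$ whose
classes meet each pile at most once. It has at most $M$ classes. Given $\pi$,
assign distinct indices $t\in\{1,\dots,M\}$ to the classes uniformly at
random. Then draw the site of each $i\in G$ independently from $\mu_{i,t}$,
where $t$ is the index of its class. Mobile atoms of one pile receive
different indices, so the result is a placement, and by (i) the configuration
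lies in $A$. For a function $f$ on $A$, let $\hat f(\pi)$ be its expectation.

If $f$ is an $S$-term, then $\hat f(\pi)$ depends only on the restriction of
$\pi$ to $S\cap G$. Indeed, conditionally on the indices, independence and
(ii) replace each factor $\phi_i(x_i)$ with $i\notin S$ by a constant. The
indices seen by $S\cap G$ are a uniformly random injective labelling of the
classes of the restricted partition.

\emph{Step 2: a linear functional.} Write $\alpha\le\pi$ if the pattern
$\alpha$ refines $\pi$, and let $\chi_\alpha(\pi)=\one[\alpha\le\pi]$. The
matrix $(\chi_\alpha(\pi))$ is unitriangular, so the $\chi_\alpha$ form a
basis of the functions on patterns. Let $\supp\alpha$ be the union of the
classes of $\alpha$ with at least two elements. The same argument applied to
$U\subset G$ shows that a function depending only on the restriction to $U$
is a combination of the $\chi_\alpha$ with $\supp\alpha\subset U$.

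Call $U$ \emph{small} if $|U\cap P_a|\le k$ for $a=1,2,3$. For small $U$,
define a random pattern $\Pi_U$ as follows. Choose independent uniform
injections $U\cap P_a\to\{1,\dots,k\}$, group together the atoms with the
same image, and leave the atoms outside $U$ as singletons. If $U'\subset U$,
then $\Pi_U$ and $\Pi_{U'}$ induce the same law on partitions of $U'$. Define
a linear functional on all functions of patterns by
\[
\Lambda(\chi_\alpha)=
\begin{cases}
\Pr(\alpha\le\Pi_{\supp\alpha})&\text{if $\supp\alpha$ is small},\\
0&\text{otherwise.}
\end{cases}
\]
By linearity, whenever $F$ depends only on the restriction to a small set
$U$,
\begin{equation}\label{eq:local}
\Lambda(F)=\Ex\,F(\Pi_U).
\end{equation}

\emph{Step 3: evaluation.} Let $S$ be admissible and let $f$ be an $S$-term.
Either $S\cap G$ is small, or $S$ lies in one layer. In the second case every
pattern restricts to singletons on $S\cap G$, so $\hat f$ is constant. In
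both cases \eqref{eq:local} shows that $\Lambda(\hat f)$ is an average of
values of $f$ on $A$. Applying $f\mapsto\Lambda(\hat f)$ to \eqref{eq:cert}
therefore gives $b\le\sum_{i<j}\Lambda(\hat V_{ij})$.

The pairs within $Z$ contribute $E(Z)$. Every other pair contributes an
average of negative numbers. For $\{i,j\}\in\mathcal C$, the pattern
$\Pi_{\{i,j\}}$ joins $i$ and $j$ with probability $1/k$. They then share a
uniformly random index $t$, and occupy the same site with probability
$\sum_v\mu_{i,t}(v)\mu_{j,t}(v)$. On that event $V_{ij}=-\omega$. This proves
\eqref{eq:pseudo}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $p=\lceil\sqrt{kmuN}\,\rceil\le N/\sqrt{300}+1\le N/12$, and choose
$\eta$ with $\omega\ge(3m-2)/(3m)$. Use the straight background
$z_l=(l-\frac12,0,0)$, for which $E(Z)\le0$. Consider any $(k,m)$-certificate
of $b$ on $\Omega_n$, and let all pile atoms be mobile. Since
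\[
(3m-2)M\le9mp\le9\cdot\frac N{300}\cdot\frac N{12}\le|T|,
\]
statement (T) applies to the points $\Phi(v)$ of \eqref{eq:Phi}. It gives
probability measures $\mu_1,\dots,\mu_M$ on $T$ with disjoint supports of
size at most $3m-2$ and with the same mean of $\Phi$. Take
$\mu_{i,t}=\mu_t$. By Cauchy--Schwarz, $\sum_v\mu_t(v)^2\ge1/(3m-2)$, and
$|\mathcal C|=3p^2$. Lemma~\ref{lem:pseudo} yields
\[
b\le-\frac{3p^2\omega}{k(3m-2)}\le-\frac{p^2}{km}\le-uN .
\]
So the profile is not excluded, and its surplus is
$3(p-1)\le3\sqrt{kmuN}$.
\end{proof}

This argument loses a factor $3m-2$ because the measures may be spread out.
The next lemma removes the loss at fixed rank. It also tolerates the deletion
of sites, which is what branching does.

\begin{lemma}[Concentrated measures with equal means]\label{lem:heavy}
For every integer $d\ge0$ and every $0<\theta<1$ there is $\beta>0$ with the
following property. For any finite set $T$ with $|T|\ge1/\beta$ and any
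$\Phi:T\to\R^d$, there is $H\subset T$ with $|H|\ge\beta|T|$ such that,
whenever
\[
M\le\beta|T|,\qquad h_1,\dots,h_M\in H,\qquad
T'\subset T,\quad|T\setminus T'|\le\beta|T|,
\]
there are probability measures $\nu_1,\dots,\nu_M$ on $T'$, with disjoint
supports of size at most $(d+1)^2$, for which
$(1-\theta)\Phi(h_t)+\theta\int\Phi\,d\nu_t$ does not depend on $t$.
\end{lemma}

\begin{proof}
Put
\[
\zeta=\frac\theta{(d+1)^3},\qquad
\beta=\min\Bigl\{\frac1{2(d+1)(d+3)},\ \frac12\lceil2/\zeta\rceil^{-(d+1)}\Bigr\},
\qquad J=\Bigl\lfloor\frac{|T|}{2(d+1)}\Bigr\rfloor .
\]
Let $R_0=T$. For $j=1,\dots,J$, choose a set $\Sigma_j\subset R_{j-1}$ of at
most $d+1$ elements whose images are the vertices of a full-dimensional
simplex of maximal volume in the affine hull of $\Phi(R_{j-1})$. Put
$R_j=R_{j-1}\setminus\Sigma_j$. Then $|R_J|\ge|T|/2$. By maximality and
Cramer's rule, all barycentric coordinates of points of $\Phi(R_{j-1})$ with
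respect to $\Sigma_j$ lie in $[-1,1]$.

By pigeonhole there is $H\subset R_J$ with $|H|\ge\beta|T|$ on which each
barycentric coordinate with respect to $\Sigma_J$ varies by at most $\zeta$.
For $j\le J$ we have $\Sigma_J\subset R_{j-1}$. Hence each coordinate with
respect to $\Sigma_j$ varies on $H$ by at most
$(d+1)\zeta=\theta(d+1)^{-2}$. Fix $h_0\in H$.

Now let $M$, $h_t$ and $T'$ be given. At least $J-\beta|T|\ge(d+1)M$ of the
sets $\Sigma_j$ lie in $T'$. Apply (T) to their centroids. We obtain
probability measures $\bar\nu_1,\dots,\bar\nu_M$ on $T'$ with disjoint
supports and a common mean $g=\int\Phi\,d\bar\nu_t$. Each is a mixture of the
uniform measures on at most $d+1$ of the $\Sigma_j$. So for each $t$ there is
a set $\Sigma_j$ all of whose elements have $\bar\nu_t$-mass at least
$(d+1)^{-2}$. In its barycentric coordinates,
\[
\Phi(h_0)-\Phi(h_t)=\sum_{v\in\Sigma_j}c_v\Phi(v),\qquad
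\sum_vc_v=0,\qquad|c_v|\le\theta(d+1)^{-2}.
\]
Thus $\nu_t=\bar\nu_t+\frac{1-\theta}\theta\sum_vc_v\delta_v$ is a
probability measure supported in $\supp\bar\nu_t$, and
\[
(1-\theta)\Phi(h_t)+\theta\int\Phi\,d\nu_t=(1-\theta)\Phi(h_0)+\theta g.
\qedhere
\]
\end{proof}

\begin{proposition}[Three piles resist branching]\label{prop:branch}
For $m\ge1$ and $0<\theta<\frac17$ there is $\delta_1>0$ with the following
property. Let $k\ge1$ and $\delta_1^{-1}\le p\le\delta_1N$. In every cover of
the three-pile domain $\Omega_n$ by $s\le e^{\delta_1p}$ boxes, there is a
box on which every $(k,m)$-certificate has
\[
b\le-(\tau-\theta)N-3(1-7\theta)\,p^2/k .
\]
\end{proposition}

\begin{proof}
Take $\beta$ from Lemma~\ref{lem:heavy} with $d=3m-3$, and choose $\eta$ with
$\omega\ge1-\theta$. We take $\delta_1$ small in terms of $m$ and $\theta$.
Note that $N\ge\delta_1^{-2}$ is then large.

\emph{Step 1: the background.} By \eqref{eq:tau}, fix a chain on $\ell$
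layers with energy at most $-(\tau-\theta/2)\ell$. Make two translates of it
in the third coordinate. The first has third coordinate at most $-1$, and the
second lies at least $1$ below the lowest point of the first. Fill the layers
$2,\dots,c-2$ and $c+2,\dots,D-1$ with consecutive integer axial translates
of these two chains, alternately, as far as they fit. In each remaining
background layer put $z_l=(l-\frac12,0,0)$.

The copies stay within a fixed distance of the axis. On $[1,D-1]$ the
cross-sections of the ball have squared radius at least
$\frac12(D-\frac32)$, so for large $N$ this is a background. Any two of its
atoms that are not in the same copy are at distance at least $1$. Hence
\[
E(Z)\le-(\tau-\theta/2)(D-5-2\ell)\le-(\tau-\theta)N .
\]

\emph{Step 2: a large box.} Give each pile atom an independent uniform site.
The result is a placement with probability at least
$1-3\binom p2/|T|\ge\frac12$. So some box $A$ of the cover contains the
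resulting configuration with probability at least $1/(2s)$. For $i\in P_a$
put
\[
B_i=\{v\in T:\xi_a+v\in A_i\},\qquad e_i=1-|B_i|/|T| .
\]
Then $\prod_i(1-e_i)\ge1/(2s)$, so $\sum_ie_i\le\log(2s)\le2\delta_1p$.
Declare $i$ mobile if $e_i\le\theta\beta/2$. At most
$4\delta_1p/(\theta\beta)\le\theta p$ pile atoms are not mobile. Freeze them
at their sites in one placement whose configuration lies in $A$. We have
$|\mathcal C|\ge3(1-\theta)^2p^2$.

\emph{Step 3: common sites.} Consider a $(k,m)$-certificate on $A$. Apply
Lemma~\ref{lem:heavy} to its map \eqref{eq:Phi}, and let $H'$ be $H$ with the
frozen sites removed. Then $|H'|\ge\beta|T|/2$, so
$|H'\setminus B_i|\le\theta|H'|$ for each mobile $i$. Let $M=3p$. Averaging
over all choices of distinct sites $h_1,\dots,h_M\in H'$ shows that one
choice satisfies
\begin{equation}\label{eq:heads}
\frac1M\sum_{t=1}^M\#\bigl\{\{i,j\}\in\mathcal C:h_t\in B_i\cap B_j\bigr\}
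\ge(1-2\theta)|\mathcal C| .
\end{equation}
Mark these sites and the frozen sites as used.

\emph{Step 4: the measures.} Treat the mobile atoms one at a time. For the
atom $i$ and each $t$, put $h_{i,t}=h_t$ if $h_t\in B_i$. Otherwise let
$h_{i,t}$ be an unused site of $H'\cap B_i$, and mark it as used. Then use
the conclusion of Lemma~\ref{lem:heavy} for $h_{i,1},\dots,h_{i,M}$, with
$T'$ the set of unused sites of $B_i$. Mark the supports of the resulting
measures $\nu_{i,t}$ as used, and put
\[
\mu_{i,t}=(1-\theta)\delta_{h_{i,t}}+\theta\nu_{i,t}.
\]
The whole process uses at most
$4p+9p^2\bigl(1+(d+1)^2\bigr)\le\beta|T|/8$ sites, because
$p^2\le400\delta_1^2|T|$. Since $|H'\cap B_i|\ge\beta|T|/4$, an unused site
is always available. Also
$|T\setminus T'|\le(\theta/2+1/8)\beta|T|\le\beta|T|$ and $M\le\beta|T|$, as
the lemma requires.

The sets $T_t=\bigcup_i\supp\mu_{i,t}$ are disjoint and contain no frozen
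site, and conditions (i) and (ii) of Lemma~\ref{lem:pseudo} hold by
construction. If $h_t\in B_i\cap B_j$, then
$\mu_{i,t}(h_t)\mu_{j,t}(h_t)\ge(1-\theta)^2$. By \eqref{eq:pseudo} and
\eqref{eq:heads},
\[
b\le E(Z)-3(1-\theta)^5(1-2\theta)\,\frac{p^2}k
\le-(\tau-\theta)N-3(1-7\theta)\,\frac{p^2}k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Choose $\theta\in(0,\frac17)$ so that
$(1-7\theta)(1+\eps)^2(u-\tau)\ge u-\tau+\theta$ for all $u\ge u_-$. Take
$\delta_1$ from Proposition~\ref{prop:branch} and put
\[
p=\Bigl\lceil\max\bigl\{(1+\eps)\Delta_k/3,\ \delta_1^{-1}\log s\bigr\}\Bigr\rceil .
\]
The hypothesis $1\le k\le\delta N$ gives $N\ge1/\delta$ and
$\Delta_k\le\sqrt{3\delta u_+}\,N$. So for small $\delta$ we have
$p\ge\delta_1^{-1}$, and both $1$ and $(1+\eps)\Delta_k/3$ are at most
$\delta_1N/2$.

If $p>\delta_1N$, it follows that $\log s>\delta_1^2N/2$, and the claim is
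trivial for $\delta\le\delta_1^2/2$. Otherwise the proposition applies. Since
$3p^2/k\ge(1+\eps)^2(u-\tau)N$, every cover has a box on which all
certificates satisfy $b\le-uN$. The three-pile profile is not excluded, and
its surplus $3(p-1)$ is at most
$\max\{(1+\eps)\Delta_k,\,3\delta_1^{-1}\log s\}$. It remains to require
$\delta\le\delta_1/3$.
\end{proof}

\section{The ceiling is attained}\label{sec:match}

The matching certificate uses only constant features and no branching. Its
value depends on the profile only through the span and the surplus.

\begin{proposition}[Sampling certificate]\label{prop:cert}
For every $\eps>0$ there is $K_\eps$ such that, for every $k\ge1$ and every
profile, $\Omega_n$ carries a $(k,1)$-certificate of
\[
b=-\tau D-(1+\eps)\frac{\Delta^2}{3k}-K_\eps\Delta .
\]
\end{proposition}

The constant $3$ comes from the first of two lemmas. It says that no weighted
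chain binds better than a triangle.

\begin{lemma}[Triangles are optimal]\label{lem:third}
For finitely many points $z_l\in L_l$ in distinct layers and weights
$w_l\ge0$,
\[
\sum_{l<l'}w_lw_{l'}W(|z_l-z_{l'}|)\le\frac13\Bigl(\sum_lw_l\Bigr)^2 .
\]
\end{lemma}

\begin{proof}
Write $W_{l,l'}=W(|z_l-z_{l'}|)$, and give weight zero to missing layers. Let
$w$ maximize the left side subject to $\sum w_l=1$, and suppose that the
maximum exceeds $\frac13$. The first-order conditions give
\begin{equation}\label{eq:kkt}
\sum_{l'\ne l}W_{l,l'}w_{l'}>\tfrac23\qquad\text{whenever }w_l>0 .
\end{equation}
As $W\le1$, every weight is less than $\frac13$. So the first and last
indices $a,a'$ of the support satisfy $a'-a\ge3$.

For $l\ge a+3$ we have $W_{a,l}\le W(2)<\frac1{32}$. Hence \eqref{eq:kkt}
gives $W_{a,a+1}w_{a+1}+W_{a,a+2}w_{a+2}>\frac{61}{96}$. Each summand is less
than $\frac13$, so each exceeds $\frac{29}{96}$. For $l\in\{a+1,a+2\}$ it
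follows that $w_l>0.3$ and $W_{a,l}>0.9$, and the latter forces
$|z_l-z_a|<1.07$. In the same way $w_l>0.3$ and $|z_l-z_{a'}|<1.07$ for
$l\in\{a'-2,a'-1\}$. Four weights cannot all exceed $0.3$, so $a'-a\le4$.

If $a'-a=4$, then $3<|z_a-z_{a'}|<2.14$ by the triangle inequality through
$z_{a+2}$, which is absurd. If $a'-a=3$, then $|z_a-z_{a'}|>2$. By the
parallelogram law, $z_{a+1}$ and $z_{a+2}$ are both within
$\sqrt{1.07^2-1}<0.4$ of the midpoint of $z_az_{a'}$. Their distance is less
than $0.8<2^{-1/6}$, so $W_{a+1,a+2}=0$. The sum in \eqref{eq:kkt} for
$l=a+1$ is then at most $w_a+w_{a'}<\frac23$, a contradiction.
\end{proof}

The second lemma is standard \cite{ruelle}, and we include the short proof.
Partition $\R^3$ into the half-open unit cubes of the integer grid, indexed
by $Q\in\Z^3$. Each lies in one layer. For nonnegative weights $\alpha_i$ on
finitely many distinct points, put
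$\|\alpha\|^2=\sum_Q\bigl(\sum_{x_i\in Q}\alpha_i\bigr)^2$.

\begin{lemma}[Cell estimates]\label{lem:cells}
\leavevmode
\begin{itemize}
\item[(a)] There is an absolute constant $K_0$ such that
$\sum_{i\ne j}\alpha_i\alpha'_j(1+r_{ij})W_{ij}\le K_0\|\alpha\|\,\|\alpha'\|$.
\item[(b)] For all $R,\lambda\ge0$ there is $K$ such that every finite set
$X\subset\R^3$ satisfies
$E(X)-\lambda\,\#\{i<j:r_{ij}\le R\}\ge-K|X|$.
\end{itemize}
\end{lemma}

\begin{proof}
For summable $U\ge0$ on $\Z^3$, Cauchy--Schwarz gives
$\sum_{Q,Q'}U(Q-Q')a_Qa'_{Q'}\le\|U\|_1\|a\|_2\|a'\|_2$. For (a), let
$U(Q-Q')$ be the supremum of $(1+r)W(r)$ over the two cubes. It is bounded
and decays like $|Q-Q'|^{-5}$, so it is summable.

For (b), let $U$ be the corresponding supremum of $W(r)+\lambda\one[r\le R]$.
Divide each cube into $J^3$ equal subcubes, with $J\ge3$. Two points of one
subcube have $V\ge\frac12r^{-12}\ge J^{12}/1458$. With $Q_i$ the cube of
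$x_i$, we obtain
\begin{equation}\label{eq:cell}
V_{ij}-\lambda\one[r_{ij}\le R]\ge
\frac{J^{12}}{1458}\,\one[x_i,x_j\text{ share a subcube}]-U(Q_i-Q_j).
\end{equation}
A cube with $t_Q$ points contains at least $\frac12(t_Q^2/J^3-t_Q)$ pairs
that share a subcube, while
$\sum_{i<j}U(Q_i-Q_j)\le\frac12\|U\|_1\sum_Qt_Q^2$. If
$J^9\ge1458\|U\|_1$, the right sides of \eqref{eq:cell} sum to at least
$-J^{12}|X|/2916$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
We write $E$ as a sum of functions, each depending on one admissible set, and
bound each function from below. Subtracting these bounds gives the identity
\eqref{eq:cert}. Let $Z$ be the set of atoms in singleton layers and $Y$ the
set of the others. At most $\Delta$ layers meet $Y$, and $|Y|\le2\Delta$.

\emph{Step 1: singleton layers.} The set $Z$ is admissible. A maximal run of
$\ell$ singleton layers has energy at least $-\tau\ell$. A pair from
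different runs straddles a layer of $Y$, and each such layer is straddled by
at most $d$ pairs of $Z$ at layer distance $d$. Thus
$E(Z)\ge-\tau D-q'\Delta$. For $i\in Y$ the set $Z\cup\{i\}$ is admissible,
and $\sum_{j\in Z}V_{ij}\ge-2q$. So level $1$ certifies
\begin{equation}\label{eq:single}
E-E(Y)\ge-\tau D-(q'+4q)\Delta .
\end{equation}

\emph{Step 2: sampling.} Put $\varrho=\max(1,12K_0/\eps)$, $R=2\varrho$ and
$\lambda=K_0(4+\varrho)$. Form a random admissible set $S\subset Y$ by
choosing $k_l=\min(k,n_l)$ atoms from each layer of $Y$, uniformly and
independently. Give the atoms of that layer the weight $w_i=n_l/k_l$. Define
\[
C_S=\sum_{\substack{\{i,j\}\subset S\\ \text{different layers}}}w_iw_jV_{ij},
\qquad
P_S=\sum_{\substack{\{i,j\}\subset S\\ \text{same layer}}}w_i^2\,\one[r_{ij}\le R].
\]
Then $\Ex\,C_S$ is the interaction energy between the different layers of
$Y$. A pair within one layer is sampled with probability at most $w_i^{-2}$.
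Hence $\Ex\,P_S=\sum_lc_lN_l$, where $c_l\in[0,1]$ depends only on $k$ and
$n_l$, and $N_l$ counts the pairs of $I_l$ at distance at most $R$. Summing
over the layers of $Y$,
\begin{equation}\label{eq:split}
E(Y)=\sum_l\bigl[E(I_l)-\lambda c_lN_l\bigr]+\Ex\bigl[C_S+\lambda P_S\bigr].
\end{equation}
Each bracket in the first sum depends on one layer and is at least $-Kn_l$ by
Lemma~\ref{lem:cells}(b). These bounds total at least $-2K\Delta$.

It remains to bound $C_S+\lambda P_S$ for a fixed sample $S$ and fixed
positions. Put $y_i=w_i-1$, so that $0\le y_i\le(n_l-1)/k$ for $i\in I_l$.
Then
\begin{equation}\label{eq:weights}
\sum_{i\in S}y_i\le\Delta,\qquad\sum_{i\in S}w_i\le2\Delta,\qquad
\sigma:=\sum_{i\in S}w_i^2\le2\Delta\Bigl(1+\frac\Delta k\Bigr).
\end{equation}
Since $V\ge-W$, it suffices to bound $\sum w_iw_jW_{ij}$ from above.

\emph{Step 3: crowded atoms.} Call $i\in S$ \emph{crowded} if another sampled
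atom of its layer is within distance $R$, and \emph{isolated} otherwise. Let
$\alpha$ and $\alpha'$ be the restrictions of $w$ to the crowded and the
isolated atoms. Two atoms of one unit cube lie in the same layer and within
distance $R$. Hence $\|\alpha'\|^2\le\sigma$. In $\|\alpha\|^2$, the diagonal
and the off-diagonal terms each sum to at most $2P_S$. By
Lemma~\ref{lem:cells}(a), the pairs with a crowded member contribute at most
\[
K_0\|\alpha\|\bigl(\|\alpha\|+\|\alpha'\|\bigr)
\le K_0\bigl(4P_S+2\sqrt{P_S\sigma}\bigr)\le\lambda P_S+K_0\sigma/\varrho .
\]

\emph{Step 4: isolated atoms.} Cut space into prisms parallel to the first
axis, using a uniformly shifted square grid of side $\varrho$. A pair is
separated with probability at most $2r_{ij}/\varrho$. By
Lemma~\ref{lem:cells}(a), for some shift the separated pairs of isolated
atoms contribute at most $K_0\sigma/\varrho$. Fix that shift.

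The intersection of a prism with a layer has diameter
$\sqrt{2\varrho^2+1}\le R$. So the isolated atoms of one prism lie in
distinct layers, and their $y_i$ sum to at most $\Delta/k$. Use
$w_iw_j\le y_iy_j+w_i+w_j$ and Lemma~\ref{lem:third}. The isolated pairs in
one prism contribute at most
\[
\frac13\Bigl(\sum y_i\Bigr)^2+2q\sum w_i
\le\frac\Delta{3k}\sum y_i+2q\sum w_i ,
\]
with sums over the isolated atoms of that prism. By \eqref{eq:weights}, all
prisms together contribute at most $\Delta^2/(3k)+4q\Delta$. Therefore
\[
C_S+\lambda P_S\ge-\frac{\Delta^2}{3k}-4q\Delta-\frac{2K_0\sigma}\varrho
\ge-(1+\eps)\frac{\Delta^2}{3k}-\Bigl(4q+\frac\eps3\Bigr)\Delta .
\]
Together with \eqref{eq:single} and \eqref{eq:split}, this proves the
proposition.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\Delta\le(1-\eps)\Delta_k$. Then
$(1+\eps)\Delta^2/(3k)\le(1-\eps)(u-\tau)N$. For small $\delta$ we also have
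$\Delta_k\le N$ and
\[
K_\eps\Delta\le K_\eps\sqrt{3\delta u_+}\,N<\eps(u_--\tau)N .
\]
Proposition~\ref{prop:cert} then certifies some $b>-uN$. So every profile of
surplus at most $(1-\eps)\Delta_k$ is excluded, already with $m=s=1$.
\end{proof}

\section{Instances}\label{sec:instances}

\subsection{Relaxations of the Lennard--Jones problem}

\begin{remark}[Smaller domains]\label{rem:domain}
The proof of Theorem~\ref{thm:explicit} evaluates a certificate only at
configurations in which all distances are at least $1$, the first coordinates
are nondecreasing in the label, and the two ends lie on the axis. The theorem
therefore holds on any domain containing these configurations. If a minimal
distance $r_0\le1$ is imposed, the proof of Theorem~\ref{thm:main} is also
unchanged, provided the same constraint is imposed in \eqref{eq:tau}.
\end{remark}

\paragraph{Layer bounds.}
Suppose that $g(n_l)$ bounds the internal energy of a layer from below. Then
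the functions $E(I_l)-g(n_l)$, together with $V_{ij}+\kappa(d)$ for the pairs
at layer distance $d$, form a $(1,1)$-certificate of the bilinear layer
bound. This covers the layer bounds of \cite{ks,lecomteB,li}, taken with the
kernel $\kappa$. The first of them has deficit $\sqrt{2(u-q)N}+O(1)$ for
fixed $u>q$ \cite[Theorem~2]{lecomteB}. By Theorem~\ref{thm:main}, the best
deficit at its level is asymptotically $\sqrt{3(u-\tau)N}$.

For fixed $u>\tau$, any given relaxation that obeys the ceiling of
\cite{lecomte} is asymptotically surpassed at some fixed level. By contrast,
the relaxation of \cite[Proposition~6]{lecomte} has a linear deficit against
the exact reference. By Corollary~\ref{cor:linear} and
Remark~\ref{rem:exact}, certifying its validity at size $N$ and fixed rank
needs level $\Omega(N)$, or $e^{\Omega(N)}$ boxes for some profile. This is
so even when the bulk constant is known.

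\paragraph{Linear hierarchies.}
Relaxations of Sherali--Adams type \cite{sa} take nonnegative combinations of
products of valid inequalities. A product of $k$ inequalities, each
involving at most two atoms, is a term of level $2k$. The inequalities may
use any auxiliary pair variables, such as $r_{ij}^{-2}$. For bounded $u$ the
deficit is thus $O(\sqrt{kN})$.

\paragraph{Moment relaxations.}
The energy is a sum of rational functions, so the semidefinite hierarchy of
Bugarin, Henrion and Lasserre \cite[Section~2.2]{bhl} applies to it on
compact semialgebraic domains without collisions. Take such a domain
containing the witnesses of Remark~\ref{rem:domain}. A dual solution of order
$d$ provides polynomials $h_{ij}$ of degree at most $2d$ in all $3N$
coordinates, with $\sum h_{ij}=b$ and $V_{ij}-h_{ij}\ge0$ on the domain. This
is a certificate of level $1$ and rank $(d+1)(2d+1)$. For bounded $u\ge1$,
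Theorem~\ref{thm:explicit} bounds its deficit by $O(d\sqrt N)$. A linear
deficit therefore needs order $d=\Omega(\sqrt N)$.

\subsection{Other potentials and thicker slabs}

The explicit ceiling uses little about the potential. It also survives the
exact treatment of several consecutive layers at once.

\begin{proposition}\label{prop:other}
Let $w\ge1$ be an integer, and let $V$ be any pair potential with $V\le0$ on
$[1,\infty)$ and $-1\le V(w)<0$. Enlarge the admissible sets to include every
set contained in $w$ consecutive layers. If $u\ge1$, $N\ge10w$ and
$N\ge450\,kmu/|V(w)|$, then
\[
N-\rho_{k,m,1}(N)\le4\sqrt{kmuN/|V(w)|}.
\]
\end{proposition}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:explicit} with the piles in layers
$c-w,c,c+w$, with $\xi_a=(c-\frac12+(a-2)w,0,0)$, and with
$p=\lceil\sqrt{3kmuN/(2|V(w)|)}\,\rceil\le N/12$. The witnesses stay in the
ball because $w+\frac12+3\sqrt2\,(N/20+1)\le(D-1)/2$, and all their
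distances are at least $1$. A set contained in $w$ consecutive layers meets
at most one pile, so its terms have constant $\hat f$ in Step~3 of
Lemma~\ref{lem:pseudo}. Keeping only the $2p^2$ pairs between neighbouring
piles gives $b\le-2p^2|V(w)|/(3km)\le-uN$. The surplus $3(p-1)$ satisfies the
stated bound.
\end{proof}

With $w=1$ this covers the normalized Morse and Mie potentials considered in
\cite{lecomte}. For Lennard--Jones, $|V(w)|\ge w^{-6}$, so the bound is at
most $4w^3\sqrt{kmuN}$.

\section{What the theorems leave aside}\label{sec:limits}

As in \cite{lecomte}, a bound must hold on all configurations of a profile,
up to the restrictions of Remark~\ref{rem:domain}. Our witnesses are not
stationary points, and their piles are widely scattered. Arguments that first
restrict the domain by force balance or connectedness are therefore not
covered. Boxes constrain the positions of single atoms, so branching on pair
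distances, as in the optimality proofs of \cite{li}, is not covered either.

The level measures how many atoms one inequality may examine, and not the
time needed to verify it. This strengthens the upper bounds on the deficit,
but Proposition~\ref{prop:cert} is an asymptotic statement whose constant
$K_\eps$ is large. Finally, $\tau$ is given by the variational formula
\eqref{eq:tau}, and we have not computed it.

\section{The restrictions are necessary}\label{sec:break}

Proposition~\ref{prop:cert} shows that, for fixed $u>\tau$, a level
proportional to $N$ gives a linear deficit. At level $1$, either infinite
rank or sufficient branching does the same. Part~(i) below is the classical
stability criterion of Fisher and Ruelle \cite{fr}, applied to the atoms $Y$
outside the singleton layers.

\begin{proposition}[Two ways through the ceiling]\label{prop:break}
There are absolute constants $c_0,K_1>0$ and a positive definite radial
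function $\psi$ on $\R^3$ with the following property. For $u>\tau$, every
profile with $\Delta<c_0(u-\tau)N$ is excluded by each of:
\begin{itemize}
\item[(i)] a $(1,1)$-certificate supplemented by the single nonnegative term
$\frac12\sum_{i,j\in Y}\psi(r_{ij})$;
\item[(ii)] a cover by at most $(K_1N)^{4\Delta}$ boxes with
$(1,1)$-certificates.
\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{eq:single} and $|Y|\le2\Delta$, it suffices to certify
$E(Y)\ge-K|Y|$ for an absolute constant $K$.

(i) Let $\Gamma(r)=(1+r^2)^{-3}$, $a=36^{-1/3}$ and
$\psi(r)=216\,[a^{-3}\Gamma(r/a)-\Gamma(r)]$. As $\Gamma$ is a positive
mixture of Gaussians, its Fourier transform is radially decreasing. Hence
$\hat\psi(\xi)=216\,[\hat\Gamma(a\xi)-\hat\Gamma(\xi)]\ge0$. Moreover
$\psi(r)\le6r^{-6}-216\,\Gamma(r)$. For $r^2\le\frac12$ we have
$6r^{-6}\le V(r)$. For $r^2\ge\frac12$ we have $216\,\Gamma(r)\ge8r^{-6}$, so
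$\psi(r)\le-2r^{-6}$. Thus $\psi\le V$ everywhere. Since $\psi(0)=7560$, the
required identity is
\[
E(Y)=-3780\,|Y|+\sum_{\{i,j\}\subset Y}\bigl(V_{ij}-\psi(r_{ij})\bigr)
+\frac12\sum_{i,j\in Y}\psi(r_{ij}).
\]

(ii) Take $J$ from the proof of Lemma~\ref{lem:cells}(b) with $\lambda=0$.
For each atom of $Y$, branch on the two transverse indices of its unit cube
modulo $3N$, and on its subcube within that cube. This gives at most
$(9N^2J^3)^{2\Delta}$ nonempty boxes. Configurations in $\Omega_n$ have
diameter less than $N$, so these data determine the differences $Q_i-Q_j$.
The right side of \eqref{eq:cell} is therefore constant on each box. The
inequalities \eqref{eq:cell} for the pairs of $Y$ certify $E(Y)\ge-K|Y|$
there.
\end{proof}

By (ii), $s$ boxes give a deficit at least a constant times
$\min\{N,\log s/\log N\}$ when $u\in[u_-,u_+]$. So the branching term in
Theorem~\ref{thm:main} is optimal up to a factor $\log N$.

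The extra term in (i) is an integral of squares
$\bigl(\sum_{i\in Y}\phi(x_i)\bigr)^2$ over plane waves $\phi$. A sum of $t$
such squares, for any functions $\phi$, needs only the features $1$, $\phi$
and $\phi^2$, and so has rank at most $2t+1$. By Theorem~\ref{thm:explicit},
at bounded level and without branching, any finite substitute for that
integral needs $\Omega(N)$ squares to keep a linear deficit.

\begin{question}
Is the factor $\sqrt m$ in Theorem~\ref{thm:explicit} optimal, up to
logarithms, when $m$ grows like a power of $N$? Does a square-root ceiling
hold for sums of squares of fixed degree in the coordinates together with the
variables $r_{ij}^{-2}$? Such squares are in general not terms in the sense
of Definition~\ref{def:cert}.
\end{question}

\section*{Declarations}

\paragraph{Data availability.} No data were used, and no proof relies on
machine computation.

\end{document}
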